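\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\RR{\mathbb{R}}
\def\XX{\mathcal{X}}
\def\FF{\mathcal{F}}
\def\Law{\mathcal{L}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\tr{\mathrm{tr}}
\def\dd{\mathrm{d}}
\def\1{\mathbf{1}}

\begin{document}
\title{Tracking of a Moving Poisson Source on the Plane.\\ Cusp and Change-Point Cases.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source of Poisson signals moves as a non-degenerate reflected diffusion in a smooth bounded convex domain of the plane. It is observed in Poisson noise by detectors which do not lie on a line. The fronts of the signals have a cusp of order $\kappa\in(0,1/2)$ or a jump ($\kappa=0$), so the Fisher information is infinite. The model is known and the intensities are proportional to $n\to\infty$. We prove that the optimal nonlinear filter and smoother have the rate $n^{-1/(2\kappa+3)}$, and that their normalized posterior laws, their errors and all moments of the errors converge. The limit errors have tails with exponent $\kappa+3/2<2$, and no estimator with this rate has a Gaussian limit law. For $\kappa>0$ and a natural power loss of a draw from the posterior, the limit risk of filtering is exactly $\kappa+3/2$ times that of smoothing.
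\end{abstract}

\noindent\textbf{Key words}: Poisson source, tracking, nonlinear filtering, cusp-type singularity, change point, filter stability.

\section{Introduction}

Let $k\ge3$ detectors be placed at known points $D_1,\dots,D_k$ of the plane, and let a source of Poisson signals move in a domain $\Theta$. We have to estimate its current position $\vartheta_t$. A signal emitted at the point $x$ reaches $D_j$ with the delay $\tau_j(x)=\nu^{-1}\|x-D_j\|$, where $\nu$ is the speed of propagation. The same problem arises for a moving GPS-type receiver and $k$ fixed emitters.

The source emits pulses at known instants. A registered event is described by the instant $t$ of its pulse and by its delay $s\in[0,T_*]$. We take the idealization of very frequent pulses, in which $t$ is a continuous variable, and obtain a space-time point process as in \cite{SF75}. Thus, given the trajectory, the observations $X_1,\dots,X_k$ are independent Poisson measures on $[0,\infty)\times[0,T_*]$ with intensities $n\lambda_j(\vartheta_t,s)$, where
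\begin{equation}\label{int}
\lambda_j(x,s)=\lambda_0+S_j\bigl(s-\tau_j(x)\bigr),\qquad
S_j(s)=a_j(s)\min\Bigl(\frac s\delta,1\Bigr)^{\kappa}\1_{\{s>0\}} .
\end{equation}
These are the signals of Chernoyarov, Dachian and Kutoyants \cite{CDK18}. The trajectory is a diffusion with normal reflection at the boundary of $\Theta$:
\begin{equation}\label{sde}
\dd\vartheta_t=b(\vartheta_t)\,\dd t+\sigma(\vartheta_t)\,\dd w_t+\dd\Phi_t .
\end{equation}
Here $w$ is a planar Wiener process and $\Phi$ is the reflection term. Let $\XX_T$ be the $\sigma$-field of the observations up to time $T$. The mean square error is minimized by the Bayes estimator
$$
\tilde\vartheta_{t,T}=\Ex\left(\vartheta_t\mid\XX_T\right).
$$
It is called the \emph{filter} if $T=t$ and the \emph{smoother} if $T>t$. We study both as $n\to\infty$.

For a source at rest the limit behavior of the Bayes estimators is known for smooth fronts \cite{CK18}, for cusps \cite{CDK18} and for jumps \cite{FKT18}. See also \cite{D03} for a single delay and \cite{CDFK22} for two sources. All these works follow the method of Ibragimov and Khasminskii \cite{IH81}.

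For a moving state the asymptotic theory concerns smooth observation functions. In small white noise the extended Kalman filter is then asymptotically efficient under suitable observability conditions \cite{KBS84,P86,P91}. This theory rests on linearization, which is impossible for \eqref{int} with $\kappa<1/2$. We know of no limit theorem for the optimal filter of a diffusion in such a situation. Two related works treat different questions. In \cite{BJR16} the scale $n^{-1/3}$ appears in the estimation of the volatility of a semimartingale which bounds a Poisson cloud. In \cite{MN26} the success or failure of Bayesian tracking is studied by the methods of statistical physics.

The orders of the mean square errors are as follows.
$$
\begin{array}{l|ccc}
&\text{smooth}&\text{cusp}&\text{jump}\\ \hline
\text{source at rest}&n^{-1}&n^{-2/(2\kappa+1)}&n^{-2}\\
\text{diffusing source}&n^{-1/2}&n^{-2/(2\kappa+3)}&n^{-2/3}
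\end{array}
$$
The entry $n^{-1/2}$ is the classical Kalman--Bucy order. The last two entries are obtained in Theorem \ref{T1}, together with the limits of the posterior laws and of all moments. Theorem \ref{T2} shows that at this rate no estimator has a Gaussian limit. Theorem \ref{T3} gives, in the cusp case, the exact gain of smoothing and an inequality of Riccati type. As for a source at rest, the limit variances are expressed through a limit experiment and not in closed form.

The new difficulty is that the unknown is a trajectory. After normalization its length tends to infinity, whereas the convergence of likelihood ratios controls only pieces of bounded length. We have to show that the filter forgets the rest \emph{uniformly in $n$}. For a fixed model this is the well studied property of filter stability (see, e.g., \cite{AZ97,vH09}). The uniform version is Lemma \ref{L4}. Its proof adapts to conditional laws the dissipation of information argument of Polyanskiy and Wu \cite{PW16}.

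\section{Main results}

Throughout,
$$
p=2\kappa+1,\qquad H=\frac p2,\qquad \varphi=\varphi_n=n^{-\frac1{2\kappa+3}},\qquad\text{so that}\quad n\varphi^{p+2}=1,
$$
and $n\ge1$. Positions will be measured in units of $\varphi$ and time in units of $\varphi^2$.

\bigskip
Conditions $\mathscr C$.

$\mathscr C_1$. \emph{The domain $\Theta$ is bounded and convex, its boundary is of class $C^2$, and $0<\tau_j<T_*$ on $\bar\Theta$.}

$\mathscr C_2$. \emph{The points $D_1,\dots,D_k$ are not collinear.}

$\mathscr C_3$. \emph{We have $\kappa\in[0,1/2)$, $\delta>0$, $\lambda_0>0$, and the functions $a_j$ are positive and of class $C^1$ on $[0,T_*]$.}

$\mathscr C_4$. \emph{The functions $b,\sigma$ are Lipschitz, and $\sigma(x)$ is invertible for all $x\in\bar\Theta$.}
\bigskip

The law of $\vartheta_0$ is arbitrary. Equation \eqref{sde} has a unique strong solution \cite{T79}, and by convexity
\begin{equation}\label{refl}
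\langle\vartheta_t-y,\dd\Phi_t\rangle\le0\qquad\text{for all }y\in\bar\Theta .
\end{equation}
The letters $c,C$ denote positive constants which depend only on the objects in $\mathscr C$. They do not depend on $n$, on time or on the law of $\vartheta_0$.

Let $\Pi^n_{t,T}=\Law(\vartheta_t\mid\XX_T)$. The \emph{normalized posterior} is the random probability measure
$$
\pi^n_{t,T}(B)=\Pi^n_{t,T}(\vartheta_t+\varphi B),\qquad B\subset\RR^2 .
$$
Its mean is the normalized error $\zeta^n_{t,T}=\varphi^{-1}(\tilde\vartheta_{t,T}-\vartheta_t)$. The space $\mathcal P$ of probability measures on $\RR^2$ carries the weak topology.

We now define the \emph{limit model} at a point $x\in\Theta$. Put $m_j=\nabla\tau_j(x)$. The state is $\xi_r=\sigma(x)w_r$, $r\ge0$, and the observations $Y_1,\dots,Y_k$ live on $[0,\infty)\times\RR$. If $\kappa=0$, they are conditionally independent Poisson measures with intensities $\lambda_0+a_j(0)\1_{\{v>\langle m_j,\xi_r\rangle\}}$. If $\kappa>0$, then
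\begin{gather*}
Y_j(\dd r,\dd v)=f_j(\xi_r,v)\,\dd r\,\dd v+W_j(\dd r,\dd v),\\
f_j(u,v)=\gamma_j\bigl[(v-\langle m_j,u\rangle)_+^\kappa-v_+^\kappa\bigr],\qquad
\gamma_j=\frac{a_j(0)}{\delta^\kappa\sqrt{\lambda_0}},
\end{gather*}
where $W_j$ are white noises, independent of each other and of $w$. In this case $f(u)=(f_j(u,\cdot))_{j\le k}$ belongs to $L^2(\RR)^k$ and $\|f(u)-f(u')\|^2=\rho(u-u')$, where
$$
\rho(u)=Q_\kappa\sum_{j=1}^k\gamma_j^2|\langle m_j,u\rangle|^p,\qquad
Q_\kappa=\int_\RR\bigl[(v-1)_+^\kappa-v_+^\kappa\bigr]^2\dd v .
$$
In both cases the laws $\Qb_\xi$ of $Y$ on a bounded time interval, for different continuous trajectories $\xi$, are equivalent. Their Kullback--Leibler divergences satisfy
\begin{equation}\label{kllim}
\KL(\Qb_\xi\,\|\,\Qb_{\xi'})\le C\int\|\xi_r-\xi'_r\|^p\,\dd r .
\end{equation}
We denote by $\pi_{L,M}(x)$ the conditional law of $\xi_L$ given $Y$ on $[0,L+M]$, shifted by $-\xi_L$.

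\begin{theorem}\label{T1}
Assume $\mathscr C$.

{\rm 1.} For every $x\in\Theta$ there are random probability measures $\pi^f(x)$ and $\pi^s(x)$, with means $\zeta^f(x)$ and $\zeta^s(x)$, such that
$$
\pi_{L,0}(x)\Longrightarrow\pi^f(x)\quad(L\to\infty),\qquad
\pi_{L,M}(x)\Longrightarrow\pi^s(x)\quad(L,M\to\infty).
$$

{\rm 2.} For every $t>0$ and $q>0$
\begin{gather*}
\bigl(\vartheta_t,\pi^n_{t,t},\zeta^n_{t,t}\bigr)\Longrightarrow\bigl(\vartheta_t,\pi^f(\vartheta_t),\zeta^f(\vartheta_t)\bigr),\\
\lim_{n\to\infty}n^{\frac q{2\kappa+3}}\,\Ex\|\tilde\vartheta_{t,t}-\vartheta_t\|^q=\Ex\|\zeta^f(\vartheta_t)\|^q .
\end{gather*}
Here $\pi^f(\vartheta_t)$ has, given $\vartheta_t=x$, the law of $\pi^f(x)$. For every $T>t$ the same holds for the smoother, with $\pi^s$ and $\zeta^s$.

{\rm 3.} Put $R(x)=\Ex\|\zeta^f(x)\|^2$. For $0<T_1<T_2$
$$
n^{\frac2{2\kappa+3}}\int_{T_1}^{T_2}\|\tilde\vartheta_{t,t}-\vartheta_t\|^2\,\dd t\longrightarrow\int_{T_1}^{T_2}R(\vartheta_t)\,\dd t\qquad\text{in }L^2 .
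$$
\end{theorem}

\noindent{\bf Proof.} We show that the posterior changes little if the position at time $t-L\varphi^2$ is revealed and the observations after $t+L\varphi^2$ are discarded. On the remaining window we pass to the limit in the Bayes formula. This takes five lemmas.

We write $\|P-Q\|_\TV=\sup_B|P(B)-Q(B)|$ and $I$ for mutual information. We use the inequalities of Pinsker and of Bretagnolle and Huber \cite[Section 2.4]{Ts09},
\begin{equation}\label{pbh}
\|P-Q\|_\TV^2\le\KL(P\|Q),\qquad 1-\|P-Q\|_\TV\ge\tfrac12e^{-\KL(P\|Q)} .
\end{equation}
We also use the following contraction property (see \cite{PW17}). Let $U\to V\to O$ be a Markov chain, and let the kernel $\mathsf K$ from $V$ to $O$ satisfy $\|\mathsf K(v)-\mathsf K(v')\|_\TV\le1-\epsilon$ for all $v,v'$. Then
\begin{equation}\label{sdpi}
I(U;O)\le(1-\epsilon)\,I(U;V).
\end{equation}

Let $\FF_t$ be generated by the trajectory and the observations up to time $t$. Given $\FF_t$, the law of the later trajectory and observations depends only on $\vartheta_t$. We call this the Markov property. Finally, $\Qb^n_y$ is the law of the observations, on the time interval under consideration, when the trajectory is $y$.

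\begin{lemma}\label{L1}
{\rm(a)} We have $\KL(\Qb^n_y\|\Qb^n_{y'})\le Cn\int\|y_t-y'_t\|^p\,\dd t$.

{\rm(b)} Let $x_n\to x\in\Theta$, and let continuous functions $\xi^{n,l}$ converge to $\xi^l$ uniformly on $[0,N]$, $l=0,\dots,m$. Put $y^l_t=x_n+\varphi\,\xi^{n,l}_{t/\varphi^2}$ and $Z^{n,l}=\dd\Qb^n_{y^l}/\dd\Qb^n_{y^0}$. Then the law of $(Z^{n,l})_{l\le m}$ under $\Qb^n_{y^0}$ converges to the law of $(\dd\Qb_{\xi^l}/\dd\Qb_{\xi^0})_{l\le m}$ under $\Qb_{\xi^0}$.
\end{lemma}

\noindent{\bf Proof.} This is the computation of \cite{D03,CDK18,FKT18} with an additional time variable. With the convention $s_+^0=\1_{\{s>0\}}$, we have
\begin{equation}\label{dec}
S_j(s)=a_j(0)\delta^{-\kappa}s_+^\kappa+\text{a Lipschitz function},\qquad|s|\le T_* .
\end{equation}
Hence $\int[\lambda_j(x,s)-\lambda_j(x',s)]^2\dd s\le C\|x-x'\|^p$. The divergence between Poisson measures with intensities $\lambda,\lambda'$ is at most $\int(\lambda-\lambda')^2/\lambda'$. This gives (a).

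For (b) we change the variables to $t=\varphi^2r$, $s=\tau_j(x_n)+\varphi v$. Note that $\varphi^{-1}[\tau_j(y^l_t)-\tau_j(x_n)]\to\langle m_j,\xi^l_r\rangle$ uniformly in $r$.

Let $\kappa>0$. Put $\lambda^l_j=\lambda_j(y^l_t,s)$ and $\Delta^l_j=\lambda_j^l/\lambda_j^0-1$. Then $\sup|\Delta_j^l|=O(\varphi^\kappa)$ and
\begin{align*}
\ln Z^{n,l}={}&\sum_j\iint\ln(1+\Delta_j^l)\,\bigl[\dd X_j-n\lambda_j^0\,\dd t\,\dd s\bigr]\\
&-n\sum_j\iint\bigl[\Delta_j^l-\ln(1+\Delta_j^l)\bigr]\lambda_j^0\,\dd t\,\dd s .
\end{align*}
Moreover,
$$
n\sum_j\iint(\Delta_j^l-\Delta_j^{l'})^2\lambda_j^0\,\dd t\,\dd s\longrightarrow\int_0^N\rho(\xi_r^l-\xi_r^{l'})\,\dd r .
$$
Indeed, the Lipschitz part of \eqref{dec} has squared norm $O(n\varphi^4)=O(\varphi^{2-p})$. The power part gives the factor $n\varphi^{3+2\kappa}=1$ and differences of shifted powers which converge in $L^2(\dd r\,\dd v)$, while $1/\lambda_j^0\to1/\lambda_0$ boundedly for each $(r,v)$. By polarization and the Lindeberg theorem, $(\ln Z^{n,l})_l$ has the required Gaussian limit.

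Let $\kappa=0$ and take $A>\sup_{j,l,r}|\langle m_j,\xi_r^l\rangle|$. On the strip $|v|\le A$ the rescaled intensities converge in $L^1$ to those of the limit model, since $n\varphi^3=1$. So the laws converge in total variation, and the likelihood ratios converge in law. Outside the strip the limit intensities do not depend on $l$, and the divergences before the limit are $O(n\varphi^4)\to0$. \hfill$\Box$

\begin{lemma}\label{L2}
Let $z\ge1$ and $t\ge z^{1-H}\varphi^2$. There is an $\XX_t$-measurable estimator $\bar\vartheta_t$ such that
$$
\Pb\bigl(\|\bar\vartheta_t-\vartheta_t\|>Clz\varphi\bigr)\le C\exp\bigl(-c\,l\,z^{1+H}\bigr)\qquad\text{for all }l\ge1 .
$$
\end{lemma}

\noindent{\bf Proof.} Put $\ell=z\varphi$, $h=z^{1-H}\varphi^2$ and $A=z^{1+H}$. Then $nh\ell^p=\ell^2/h=A$. As $\Theta$ is bounded, we may assume $\ell\le1$.

Apply the It\^o formula to $(\ell^2+\|\vartheta_s-\vartheta_{t-h}\|^2)^{1/2}$ for $s\in[t-h,t]$. By \eqref{refl} and $h\le\ell^2$, this process is bounded by $C\ell$ plus a continuous martingale with bracket at most $Ch$. Therefore
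\begin{equation}\label{osc}
\Pb\Bigl(\sup_{t-h\le s\le t}\|\vartheta_s-\vartheta_{t-h}\|>(C+l)\ell\Bigr)\le e^{-cl^2A}.
\end{equation}

Now fix $j$ and condition on the trajectory. Let $\tau_-$ and $\tau_+$ be the minimum and maximum of $\tau_j(\vartheta_s)$ on $[t-h,t]$, and put $i_-=\lfloor\tau_-/\ell\rfloor$, $i_+=\lceil\tau_+/\ell\rceil$. The counts
$$
N_i=X_j\bigl([t-h,t]\times((i-1)\ell,i\ell]\bigr),\qquad1\le i\le T_*/\ell,
$$
are independent Poisson variables with means at most $Cnh\ell$. For $i\le i_-$ the mean is $nh\ell\lambda_0$. Since $S_j(s)\ge cs^\kappa$ on $(0,T_*]$, for $i>i_+$ it is at least $nh\ell(\lambda_0+2c_0\ell^\kappa)$ with a constant $c_0>0$. Let $\hat\imath\ge0$ minimize the cumulative sum
$$
i\mapsto\sum_{i'\le i}\bigl[N_{i'}-nh\ell(\lambda_0+c_0\ell^\kappa)\bigr].
$$
If $\hat\imath=i_--l$ or $\hat\imath=i_++l$, then the sum of the $l$ counts in between deviates from its mean by at least $c_0\,l\,nh\ell^{1+\kappa}$. By the Bernstein inequality this has probability at most $2e^{-clA}$. Summing over $l$ and using \eqref{osc}, we get for $\bar\tau_j=\ell\hat\imath$
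$$
\Pb\bigl(|\bar\tau_j-\tau_j(\vartheta_t)|>Cl\ell\bigr)\le Ce^{-clA}.
$$
The differences $\tau_i^2(x)-\tau_j^2(x)$ are affine in $x$. By $\mathscr C_2$, the point $x$ is therefore an affine function of $(\tau_j^2(x))_{j\le k}$. As in the two-step method of \cite{CK18,CDK18}, we define $\bar\vartheta_t$ by applying this function to $(\bar\tau_j^2)_{j\le k}$. \hfill$\Box$

\medskip
Let $\vartheta^*$ be any $\XX_T$-measurable estimator, and let $\vartheta'$ be a conditionally independent copy of $\vartheta_t$ given $\XX_T$. The pairs $(\vartheta',\vartheta^*)$ and $(\vartheta_t,\vartheta^*)$ have the same law, so
\begin{equation}\label{rep}
\Ex\,\pi^n_{t,T}(\|u\|>2z)\le2\,\Pb\bigl(\|\vartheta^*-\vartheta_t\|>z\varphi\bigr).
\end{equation}
With Lemma \ref{L2} this gives, for all $T\ge t$,
\begin{align}
\Ex\int e^{c\|u\|}\,\pi^n_{t,T}(\dd u)&\le C&&\text{if }t\ge\varphi^2,\label{mom}\\
\Ex\,\pi^n_{t,T}(\|u\|>Cz)&\le Ce^{-cz^{1+H}}&&\text{if }z\ge1,\ t\ge z^{1-H}\varphi^2 .\label{tail}
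\end{align}

Let $\mathsf K(x)$ be the joint law of $\vartheta_{\varphi^2}$ and of the observations on $[0,\varphi^2]$ when $\vartheta_0=x$.

\begin{lemma}\label{L3}
For all $x,x'\in\bar\Theta$
$$
\KL\bigl(\mathsf K(x)\,\|\,\mathsf K(x')\bigr)\le C\bigl(1+\varphi^{-2}\|x-x'\|^2\bigr).
$$
Moreover, $\Pb(\vartheta_t\in\partial\Theta)=0$ for every $t>0$.
\end{lemma}

\noindent{\bf Proof.} We use coupling by change of measure \cite{ATW06}. Let $h\le1$ and let $\vartheta$ start from $x$. Let $\vartheta'$ start from $x'$ and solve \eqref{sde} on $[0,h)$ with the same $w$ and the additional drift $\alpha_t=(\vartheta_t-\vartheta'_t)/(h-t)$. By \eqref{refl} and $\mathscr C_4$,
$$
\dd\|\vartheta_t-\vartheta'_t\|^2\le\Bigl(C-\frac2{h-t}\Bigr)\|\vartheta_t-\vartheta'_t\|^2\,\dd t+\dd(\text{martingale}).
$$
Hence $\Ex\|\vartheta_t-\vartheta'_t\|^2\le C(1-t/h)^2\|x-x'\|^2$. Apply the Girsanov theorem on $[0,h']$ and let $h'\uparrow h$. The divergence of the law of $\vartheta'$ from the law of the solution of \eqref{sde} started at $x'$ is at most
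$$
\frac12\,\Ex\int_0^h\|\sigma(\vartheta'_t)^{-1}\alpha_t\|^2\,\dd t\le\frac{C\|x-x'\|^2}h .
$$
In particular $\vartheta'$ has a limit at $h$, and this limit is $\vartheta_h$.

Take $h=\varphi^2$ and let $X$ be the observations generated by $\vartheta$. Compare the law of $(\vartheta',X)$ with the law of the trajectory and the observations in the model started at $x'$. By the chain rule, convexity and Lemma \ref{L1}(a), the divergence is at most
$$
C\varphi^{-2}\|x-x'\|^2+\Ex\,\KL(\Qb^n_\vartheta\|\Qb^n_{\vartheta'})\le C\varphi^{-2}\|x-x'\|^2+C\varphi^{-p}\|x-x'\|^p .
$$
The pair $(\vartheta'_h,X)$ has the law $\mathsf K(x)$, so the first claim follows.

The coupling also shows that, for each $h\le1$, the laws of $\vartheta_h$ for different starting points are equivalent. The occupation times formula, applied to the distance to $\partial\Theta$, shows that $\vartheta$ spends zero time on $\partial\Theta$. Thus for almost every $h\le1$ we have $\Pb(\vartheta_h\in\partial\Theta)=0$ for all starting points. The Markov property extends this to all $t>0$. \hfill$\Box$

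\begin{lemma}\label{L4}
There are numbers $\varepsilon_L\to0$, not depending on $n$ or on the law of $\vartheta_0$, with the following property. If $L\ge1$ is an integer, $s\ge\varphi^2$ and $T\ge t=s+L\varphi^2$, then
\begin{align}
\Ex\bigl\|\Law(\vartheta_t\mid\XX_T,\vartheta_s)-\Law(\vartheta_t\mid\XX_T)\bigr\|_\TV&\le\varepsilon_L,\label{past}\\
\Ex\bigl\|\Law(\vartheta_s\mid\XX_T)-\Law(\vartheta_s\mid\XX_t)\bigr\|_\TV&\le\varepsilon_L.\label{future}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Put $t_i=s+i\varphi^2$, $U=\vartheta_s$ and $V_i=\vartheta_{t_i}$. Let $O_i$ consist of $V_{i+1}$ and of the observations on $(t_i,t_{i+1}]$. Given $\FF_{t_i}$, it has the law $\mathsf K(V_i)$. Set $I_i=I(U;V_i\mid\XX_{t_i})$. By the chain rule,
\begin{equation}\label{chain}
I_{i+1}\le I(U;O_i\mid\XX_{t_i}).
\end{equation}
Let $U'$ be a conditionally independent copy of $U$ given $\XX_s$. From \eqref{chain}, convexity of the divergence, Lemma \ref{L3} and \eqref{mom} we get
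$$
I_1\le\Ex\,\KL\bigl(\mathsf K(U)\,\|\,\mathsf K(U')\bigr)\le C .
$$

Fix $A\ge1$. Let $B_i$ be the indicator of the event $\|V_i-\bar\vartheta_{t_i}\|\le A\varphi$, where $\bar\vartheta$ is the estimator of Lemma \ref{L2} with $z=1$. Then $\Pb(B_i=0)\le Ce^{-cA}$. Define the $\XX_{t_i}$-measurable law $\mu_i=\Law(U\mid\XX_{t_i},B_i=1)$, arbitrarily where the conditioning event has probability zero, and put
$$
J_i=\Ex\Bigl[B_i\,\KL\bigl(\Law(U\mid\XX_{t_i},V_i)\,\|\,\mu_i\bigr)\Bigr].
$$
This is the contribution of $\{B_i=1\}$ to $I(U;V_i\mid\XX_{t_i},B_i)$.

Given $\XX_{t_i}$ and $B_i$, the sequence $U\to V_i\to O_i$ is a Markov chain. On $\{B_i=1\}$ the variable $V_i$ lies in a set of diameter at most $2A\varphi$. By Lemma \ref{L3} and \eqref{pbh}, inequality \eqref{sdpi} holds there with $\epsilon=\frac12e^{-CA^2}$. On $\{B_i=0\}$ it holds with $\epsilon=0$. As $B_i$ is a function of $V_i$ and of the observations up to $t_i$, we obtain for $i\ge1$
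\begin{align*}
I_{i+1}&\le I(U;B_i\mid\XX_{t_i})+I(U;O_i\mid\XX_{t_i},B_i)\\
&\le I(U;B_i\mid\XX_{t_i})+I(U;V_i\mid\XX_{t_i},B_i)-\epsilon J_i=I_i-\epsilon J_i .
\end{align*}
So $J_i\le C/(\epsilon L)$ for some $i\in\{1,\dots,L\}$. For this $i$, the Pinsker inequality gives
$$
\Ex\bigl\|\Law(U\mid\XX_{t_i},V_i)-\mu_i\bigr\|_\TV\le\beta(A,L):=Ce^{CA^2}L^{-1/2}+Ce^{-cA}.
$$

Let $\mathcal G$ be generated by all the observations and by the trajectory from time $t_i$ on. By the Markov property, $\Law(U\mid\mathcal G)=\Law(U\mid\XX_{t_i},V_i)$. The Jensen inequality then gives
$$
\Ex\|\Law(U\mid\mathcal A)-\mu_i\|_\TV\le\beta(A,L)\qquad\text{whenever }\XX_{t_i}\subset\mathcal A\subset\mathcal G .
$$
Put $\varepsilon_L=2\inf_{A\ge1}\beta(A,L)$, which tends to zero. Comparing $\mathcal A=\XX_t$ with $\mathcal A=\XX_T$ we get \eqref{future}. Comparing $\mathcal A=\XX_T$ with $\mathcal A=\XX_T\vee\sigma(\vartheta_t)$ we get
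$$
\Ex\bigl\|\Law(\vartheta_s\mid\XX_T,\vartheta_t)-\Law(\vartheta_s\mid\XX_T)\bigr\|_\TV\le\varepsilon_L .
$$
The left-hand side is the mean distance between $\Law(\vartheta_s,\vartheta_t\mid\XX_T)$ and the product of its marginals. It is therefore symmetric in $\vartheta_s$ and $\vartheta_t$, which proves \eqref{past}. \hfill$\Box$

\medskip
Denote by $\varpi^n_{L,M}(x)$ the measure $\pi^n_{L\varphi^2,(L+M)\varphi^2}$ in the model with $\vartheta_0=x$.

\begin{lemma}\label{L5}
If $x_n\to x\in\Theta$, then $\varpi^n_{L,M}(x_n)\Longrightarrow\pi_{L,M}(x)$ for all real $L>0$, $M\ge0$.
\end{lemma}

\noindent{\bf Proof.} The argument is of the type used in \cite{G94}. Put $\xi^{n,0}_r=\varphi^{-1}(\vartheta_{r\varphi^2}-x_n)$ for $r\le L+M$. The boundary is reached during this time with probability tending to zero. The rescaled drift is $O(\varphi)$, and the diffusion coefficient tends to $\sigma(x)$ uniformly in probability. Hence $\xi^{n,0}\Longrightarrow\xi$ in the uniform topology.

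Let $\xi^{n,1},\xi^{n,2},\dots$ be copies of $\xi^{n,0}$, independent of each other and of $(\xi^{n,0},X)$. Define $Z^{n,l}$ as in Lemma \ref{L1}. For a bounded continuous $g$ the Bayes formula reads
$$
\int g\,\dd\varpi^n_{L,M}(x_n)=\frac{\Gamma_n(g)}{\Gamma_n(1)},\qquad
\Gamma_n(g)=\Ex\bigl[g(\xi^{n,1}_L-\xi_L^{n,0})Z^{n,1}\bigm|\xi^{n,0},X\bigr].
$$
The same formula holds in the limit model, with a variable $\Gamma(g)$, and $\Gamma(1)>0$. Put
$$
\Gamma_{n,m}(g)=\frac1m\sum_{l=1}^mg(\xi^{n,l}_L-\xi^{n,0}_L)Z^{n,l}.
$$
By the Skorokhod representation of the trajectories and Lemma \ref{L1}(b), for fixed $m$ the pair $(\Gamma_{n,m}(g),\Gamma_{n,m}(1))$ converges in law to its analogue in the limit model. The nonnegative variables $Z^{n,1}$ and their limit all have mean one, so they are uniformly integrable. The terms of $\Gamma_{n,m}(g)$ are conditionally i.i.d. with mean $\Gamma_n(g)$. Truncation at a level $A$ gives
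$$
\Ex|\Gamma_{n,m}(g)-\Gamma_n(g)|\le\|g\|_\infty\Bigl(Am^{-1/2}+2\,\Ex Z^{n,1}\1_{\{Z^{n,1}>A\}}\Bigr).
$$
So this error tends to zero as $m\to\infty$, uniformly in $n$, and likewise in the limit model. Thus $(\Gamma_n(g),\Gamma_n(1))\Longrightarrow(\Gamma(g),\Gamma(1))$. The integrals of every bounded continuous $g$ therefore converge in law, which is equivalent to the claim. \hfill$\Box$

\medskip
We now complete the proof of Theorem \ref{T1}. Equip $\mathcal P$ with the metric $\sup|\int g\,\dd(\mu-\mu')|$, the supremum being over 1-Lipschitz $g$ with values in $[0,1]$. It is complete and does not exceed $\|\cdot\|_\TV$. The laws on $\mathcal P$ are metrized in the same way.

Let $L$ be an integer and $t\ge(L+1)\varphi^2$. Consider either $T=t$ and $M=0$, or $T\ge t+L\varphi^2$ and $M=L$. Put $s_n=t-L\varphi^2$, and let $\pi^{n,L}$ be the law $\Law(\vartheta_t\mid\XX_{t+M\varphi^2},\vartheta_{s_n})$, normalized as before. By \eqref{future} and \eqref{past},
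\begin{equation}\label{key}
\Ex\|\pi^n_{t,T}-\pi^{n,L}\|_\TV\le2\varepsilon_L .
\end{equation}
By the Markov property, given $\FF_{s_n}$ the measure $\pi^{n,L}$ has the law of $\varpi^n_{L,M}(x)$ at $x=\vartheta_{s_n}$.

\emph{Part 1.} Take $\vartheta_0=x$, $t=L'\varphi^2$ and $T=(L'+M')\varphi^2$. Here $L'\ge L+1$, and either $M'=M=0$ or $M'\ge M=L$. By \eqref{key} and Lemma \ref{L5}, the laws of $\pi_{L',M'}(x)$ and $\pi_{L,M}(x)$ are at distance at most $2\varepsilon_L$. Hence the limits $\pi^f(x)$ and $\pi^s(x)$ exist, uniformly in $x$. Since Lemma \ref{L5} allows any $x_n\to x$, all these laws are continuous in $x$. By the Fatou lemma, \eqref{mom} holds for $\pi_{L,M}(x)$ with $L\ge1$, and then for the limits. In particular the means $\zeta^f,\zeta^s$ exist.

\emph{Part 2.} Let $G$ be a bounded Lipschitz function on $\bar\Theta\times\mathcal P$. Put $\bar G_L(x)=\Ex G(x,\pi_{L,0}(x))$ and $\bar G(x)=\Ex G(x,\pi^f(x))$. Almost surely $\vartheta_{s_n}\to\vartheta_t$, and $\vartheta_t\in\Theta$ by Lemma \ref{L3}. So by Lemma \ref{L5}
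$$
\Ex\bigl[G(\vartheta_{s_n},\pi^{n,L})\mid\FF_{s_n}\bigr]\longrightarrow\bar G_L(\vartheta_t)\qquad\text{a.s.}
$$
Fix $s<t$ and let $A_n$ be uniformly bounded $\FF_s$-measurable variables. Using \eqref{key} and letting first $n$ and then $L$ tend to infinity, we get
\begin{equation}\label{stable}
\Ex\,A_n\bigl[G(\vartheta_t,\pi^n_{t,t})-\bar G(\vartheta_t)\bigr]\longrightarrow0 .
\end{equation}
For $A_n=1$ this is the convergence of $(\vartheta_t,\pi^n_{t,t})$.

Let $g_K$ be the projection of $\RR^2$ on the disc of radius $K$ centered at zero. By \eqref{mom} and the Jensen inequality, $\int g_K\,\dd\pi^n_{t,t}\to\zeta^n_{t,t}$ as $K\to\infty$ in every $L^q$, uniformly in large $n$. The same holds for $\pi^f(x)$, uniformly in $x$. This gives the joint convergence of the errors and the convergence of their moments. For the smoother we repeat the argument with $M=L$.

\emph{Part 3.} The variables $e_n(t)=\|\zeta^n_{t,t}\|^2-R(\vartheta_t)$ are $\FF_t$-measurable and bounded in $L^4$ for $t\ge\varphi^2$. Let $0<s<t$. Apply \eqref{stable} with $G(x,\pi)=\|\int g_K\,\dd\pi\|^2$ and with $A_n$ equal to $e_n(s)$ truncated at $\pm K$, and then let $K\to\infty$. We get $\Ex\,e_n(s)e_n(t)\to0$. By dominated convergence, $\Ex\bigl(\int_{T_1}^{T_2}e_n(t)\,\dd t\bigr)^2\to0$. This proves Theorem \ref{T1}. \hfill$\Box$

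\bigskip
In the Kalman--Bucy model the error is Gaussian. Here the tails are heavier, and no choice of estimator can remove this.

\begin{theorem}\label{T2}
Assume $\mathscr C$. For all $x\in\Theta$ and $z>0$, and for $\zeta=\zeta^f(x)$ or $\zeta=\zeta^s(x)$,
$$
\tfrac14\exp\bigl(-Cz^{\kappa+3/2}\bigr)\le\Pb(\|\zeta\|>z)\le C\exp\bigl(-cz^{\kappa+3/2}\bigr).
$$
Moreover, for $0<t\le T$ and any $\XX_T$-measurable estimators $\vartheta_n^*$,
$$
\liminf_{n\to\infty}\Pb\bigl(\|\vartheta^*_n-\vartheta_t\|>z\varphi_n\bigr)\ge\tfrac18\exp\bigl(-Cz^{\kappa+3/2}\bigr).
$$
In particular, the limit moments in Theorem \ref{T1} are finite and positive, and $\varphi_n^{-1}(\vartheta_n^*-\vartheta_t)$ cannot have a Gaussian limit law.
\end{theorem}

\noindent{\bf Proof.} Note that $\kappa+3/2=1+H$. Let $\pi$ be $\pi^f(x)$ or $\pi^s(x)$. Inequality \eqref{tail} passes to $\pi_{L,M}(x)$ for $L\ge z^{1-H}$, and then to $\pi$. Thus $\Ex\int\exp(c\|u\|^{1+H})\,\dd\pi\le C$, and the upper bound follows from the Jensen inequality.

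For the lower bound take $u\ne0$, $\ell=\|u\|^{1-H}$ and $L\ge\ell$. Put $y_r=u\,(1-|r-L|/\ell)_+$. In the limit model on $[0,L+M]$, the Cameron--Martin formula and \eqref{kllim} give
$$
\KL\bigl(\Law(\xi-y,Y)\,\|\,\Law(\xi,Y)\bigr)\le C\int\bigl(\|\dot y_r\|^2+\|y_r\|^p\bigr)\dd r\le C\|u\|^{1+H}.
$$
Let $\mu$ be the law of $\xi^*-\xi_L$, where $\xi^*$ is any estimator based on $Y$, possibly randomized. Let $\mu^u$ be the shift of $\mu$ by $u$. By the data processing inequality,
\begin{equation}\label{shift}
\KL(\mu^u\|\mu)\le C\|u\|^{1+H}.
\end{equation}
Take for $\xi^*$ the posterior mean or a draw from the posterior, and pass to the limit in $L$, or in $L$ and $M$. The divergence is lower semicontinuous, so \eqref{shift} holds for $\mu=\Law(\zeta)$ and for $\mu=\Ex\pi$.

Let $B$ be the closed disc of radius $z$ centered at zero, and let $\|u\|=3z$. Then $\mu^u(B)\le\mu(B^c)$, and by \eqref{pbh}
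$$
2\mu(B^c)\ge\mu(B^c)+\mu^u(B)\ge\tfrac12e^{-Cz^{1+H}} .
$$
For $\mu=\Law(\zeta)$ this is the first lower bound. The second follows from the case $\mu=\Ex\pi$, Theorem \ref{T1} and \eqref{rep}. \hfill$\Box$

\bigskip
For $\kappa>0$ the loss adapted to the model is $\rho$. The quantities
$$
\mathsf D^f=\frac12\,\Ex\int\rho\,\dd\pi^f(x),\qquad\mathsf D^s=\frac12\,\Ex\int\rho\,\dd\pi^s(x)
$$
are the limit mean square errors of filtering and smoothing of the signal $f(\xi)$. Their ratio depends neither on the positions of the detectors nor on the motion.

\begin{theorem}\label{T3}
Assume $\mathscr C$ and $\kappa>0$. For every $x\in\Theta$
\begin{equation}\label{gain}
\mathsf D^f=\Bigl(\kappa+\frac32\Bigr)\mathsf D^s .
\end{equation}
The matrix $\Sigma=\Ex\,\zeta^f(x)\zeta^f(x)^\top$ is invertible and, with $\sigma=\sigma(x)$,
\begin{equation}\label{ric}
\tr\bigl(\sigma\sigma^\top\Sigma^{-1}\bigr)\le\mathsf D^f\le2^{H-1}Q_\kappa\sum_{j=1}^k\gamma_j^2\bigl(m_j^\top\Sigma\,m_j\bigr)^H .
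\end{equation}
\end{theorem}

The Kalman--Bucy model corresponds to a quadratic $\rho$, that is, to $H=1$. There the factor in \eqref{gain} is the classical $2$, and \eqref{ric} holds with equalities by the algebraic Riccati equation.

\medskip
\noindent{\bf Proof.} Replace $f$ by $\sqrt\beta f$ in the limit model. Let $\mathsf D_{L,M}(\beta)$ be the minimal mean square error of estimation of $f(\xi_L)$ from $Y$ on $[0,L+M]$, and write $\mathsf D_{L,M}=\mathsf D_{L,M}(1)$. Then $\mathsf D_{L,M}=\frac12\Ex\int\rho\,\dd\pi_{L,M}(x)$. These numbers are bounded, by \eqref{mom} if $L\ge1$ and by $\Ex\rho(\xi_L)$ otherwise. By Theorem \ref{T1} and \eqref{mom}, $\mathsf D_{L,0}\to\mathsf D^f$ and $\mathsf D_{L,M}\to\mathsf D^s$. Rescaling time by $\theta=\beta^{-1/(1+H)}$ and space by $\sqrt\theta$ gives
$$
\mathsf D_{L,M}(\beta)=\theta^H\,\mathsf D_{L/\theta,M/\theta}.
$$

The signal has finite mean energy on $[0,N]$ and is independent of the white noise. For such signals the theorems of Duncan \cite{Du70} and of Guo, Shamai and Verd\'u \cite{GSV05} give two expressions for the information $\mathcal I_N$ between $\xi$ and $Y$ on $[0,N]$ at $\beta=1$:
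\begin{equation}\label{duncan}
\mathcal I_N=\frac12\int_0^N\mathsf D_{r,0}\,\dd r=\frac12\int_0^1\!\!\int_0^N\mathsf D_{r,N-r}(\beta)\,\dd r\,\dd\beta .
\end{equation}
For signals with values in a Hilbert space they follow from the vector case by projection on finitely many coordinates and martingale convergence; see also \cite{Z05}. Divide by $N$ and let $N\to\infty$. By dominated convergence,
$$
\mathsf D^f=\mathsf D^s\int_0^1\beta^{-H/(1+H)}\,\dd\beta=(1+H)\,\mathsf D^s .
$$

The right inequality in \eqref{ric} is the Jensen inequality, because $\Ex\int uu^\top\dd\pi^f=2\Sigma$. By \eqref{shift} the law of $\zeta^f$ is not carried by a line, so $\Sigma$ is invertible.

For the left inequality we use an entropy balance, in the spirit of \cite{ZZ72}. Let $\mathcal Y_r$ be generated by $Y$ on $[0,r]$, and let $\mathsf h(\cdot\mid\mathcal Y_r)$ be the conditional differential entropy. Let $\Sigma_r$ be the covariance of $e_r=\xi_r-\Ex(\xi_r\mid\mathcal Y_r)$. It is invertible for $r>0$, since the posterior has a density, and $\Sigma_r\to\Sigma$. Fix $\eta>0$. The increment $G=\xi_{r+\eta}-\xi_r$ is Gaussian and independent of $(\xi_r,\mathcal Y_r)$. Hence
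\begin{align*}
\mathsf h(\xi_{r+\eta}\mid\mathcal Y_r)-\mathsf h(\xi_r\mid\mathcal Y_r)&=I(G;G+e_r\mid\mathcal Y_r)\ge I(G;G+e_r)\\
&\ge\tfrac12\ln\det\bigl(\mathrm{Id}+\eta\,\sigma\sigma^\top\Sigma_r^{-1}\bigr).
\end{align*}
In the last step we bounded the entropy of $G$ given $G+e_r$ by that of a Gaussian vector with the error covariance of the best linear estimator. On the other hand,
$$
\mathsf h(\xi_{r+\eta}\mid\mathcal Y_r)-\mathsf h(\xi_{r+\eta}\mid\mathcal Y_{r+\eta})\le\mathcal I_{r+\eta}-\mathcal I_r .
$$
Sum over $r=1,1+\eta,\dots,N-\eta$. We have $\mathsf h(\xi_1\mid\mathcal Y_1)\ge\mathsf h(\xi_1)-\mathcal I_1>-\infty$, and $\mathsf h(\xi_N\mid\mathcal Y_N)$ is bounded above because $\Sigma_N$ is bounded. Dividing by $N$ and using \eqref{duncan}, we get in the limit
$$
\eta^{-1}\ln\det\bigl(\mathrm{Id}+\eta\,\sigma\sigma^\top\Sigma^{-1}\bigr)\le\mathsf D^f .
$$
It remains to let $\eta\to0$. \hfill$\Box$

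\section{Discussion}

The limit laws depend on $\sigma(x)$, on the vectors $m_j$ and on the intensities near the fronts. They do not depend on the drift, on the initial law or on the rest of the signals. Since $\tilde\vartheta_{t,t}$ is the conditional mean, $\Ex R(\vartheta_t)$ is the exact asymptotic lower bound for the normalized risk of all on-line estimators. From \eqref{ric}, the equality $\|m_j\|=\nu^{-1}$ and the Cauchy--Schwarz inequality we get, for $\kappa>0$, the explicit bound
$$
R(x)^{\kappa+3/2}\ge\frac{2^{1/2-\kappa}\,\nu^{2\kappa+1}\bigl(\tr\sqrt{\sigma\sigma^\top}\bigr)^2}{Q_\kappa\sum_j\gamma_j^2}.
$$
We have no closed formula for $R(x)$. Note also that \eqref{gain} concerns the loss $\rho$. The corresponding ratio for the mean square errors of the position is not determined here.

Apart from the Markov property, the observations enter the proof of Theorem \ref{T1} only through Lemmas \ref{L1} and \ref{L2}. These provide a bound on divergences, convergence of likelihood ratios and a preliminary estimator. They play the role of the three lemmas in the Ibragimov--Khasminskii method, so the same scheme can be tried for other singular observations, such as rectangular pulses in white noise.

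Several questions remain open. Explosion-type fronts ($\kappa<0$) are not covered. A source with diffusing velocity has a degenerate diffusion matrix and needs another coupling in Lemma \ref{L3}. It would also be interesting to estimate an unknown $\sigma$ together with the position, and to find how close a simple recursive tracking loop can come to $R(x)$.

\end{document}
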